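\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the Minimax Rates for\\ Vector Field Reconstruction from Noisy ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work concerns the pointwise estimation of the Lipschitz vector field of an Ordinary Differential Equation (ODE) $y'=f(y)$ from $n$ noisy trajectories, each observed at $m$ times and started from an $(a,b)$-standard distribution. Henneuse (2025) showed that a three-step nearest-neighbor estimator has risk at most of order $\max((nm)^{-1/(5+b)},(\ln(n)/n)^{1/b},1/m)$, and that this is optimal up to the logarithm. We give a short proof of this theorem, for the same estimator and the same calibration. It consists of one pathwise inequality and the moments of Beta and Gaussian variables, and needs neither tail bounds nor a distinction between regimes. We then obtain all three terms of the lower bound from a single example with two explicit trajectories. Finally, a variant of the estimator, without sample splitting, removes the logarithm and so determines the minimax rate up to constants.
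\end{abstract}

\section*{Introduction}
Many experiments follow a population of individuals over time in order to learn a law of motion that they share. When this law is an autonomous differential equation
\begin{equation}\label{eq:ode}
y'=f(y),\qquad f:\R^D\to\R^D,
\end{equation}
the data are noisy positions, whereas the unknown is a velocity as a function of position. Both the argument and the value of $f$ must therefore be estimated. How accurately can this be done?

The parametric theory is well developed \citep[see][]{RH17}, and flexible algorithms exist, based for instance on sparse regression \citep{BPK16} or neural networks \citep{Chen18}. Nonparametric minimax results are more recent. \citet{Sch26} and \citet{SS24} prove upper and lower bounds when the trajectories, or their initial values, cover a given domain. \citet{YBM26} treat time-dependent gradient fields observed without noise.

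We work in the model of \citet{Hen25}, where the initial values are random and may lie on a low-dimensional set. The main theorem of that paper bounds the risk of a nearest-neighbor estimator at a rate that does not depend on $D$. The only proof we know is the original one. It uses a coordinatewise bias-variance decomposition and a separate convergence theorem for the estimated flow. These rest on integrated Chernoff bounds for neighbor distances and on a Gaussian maximal inequality, and the analysis splits into three cases twice, once for the flow and once for the field. The accompanying lower bound takes three arguments: one in Kullback--Leibler divergence, one in total variation, and an appeal to Theorem 3.6 of \citet{SS24}.\\

\noindent\textbf{Contributions.}
\begin{itemize}
\item We reprove the upper bound in full. Standardness says exactly that $a\|X_1-z\|^b$ is stochastically smaller than a uniform variable, so one Beta moment replaces the Chernoff bounds. The noiseless part of the estimator is an average of values of $f$, so its error is bounded pathwise by a distance. All calibration parameters are compared with a single length, so no case analysis is needed.
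\item We reprove the lower bound from one pair of vector fields and one distribution with two atoms, without any external result.
\item We show that the logarithmic gap between the two bounds closes once the selection step is penalized by an observed neighbor radius.
\end{itemize}
From \citet{Hen25} we keep the use of Gr\"onwall's lemma, the comparison of the selected trajectories with those starting near the unknown initial value, and the conditioning on the selection. The link between neighbor distances and uniform order statistics is classical \citep[see][]{BD15}. Other borrowed ideas are credited where they appear.\\

\noindent\textbf{Organization.} Section \ref{sec:frame} recalls the model and the estimator. Section \ref{sec:main} contains the two main statements and Section \ref{sec:geom} the manifold case. The upper bound is proved in Appendix \ref{app:upper}, the lower bound in Appendix \ref{app:lower}, and two short lemmas in Appendix \ref{app:lemmas}. Appendix \ref{app:log} removes the logarithm.

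\section{Framework and method}\label{sec:frame}
The model and the estimator of this section are those of \citet{Hen25}.

\subsection{Framework}
\textbf{Assumption on the vector field.} Norms are Euclidean. For $L,M>0$, the class $\operatorname{Lip}(L,M)$ consists of the $L$-Lipschitz maps $f:\R^D\to\R^D$ with $\|f\|\le M$ everywhere. The solution of \eqref{eq:ode} started at $z$ is written $t\mapsto\phi(z,t)$.\\

\noindent\textbf{Assumption on the initial values sampling.} For $a,b>0$, a probability distribution $\mu$ on $\R^D$ is $(a,b)$-standard, written $\mu\in\mathcal P(a,b)$, if
\[
\mu(B(z,R))\ge\min(aR^b,1)\qquad\text{for all }z\in\operatorname{supp}(\mu),\ R>0 .
\]
\citet{Hen25} takes $0\le b\le D-1$. The rates there involve $1/b$, so they presuppose $b>0$ and hence $D\ge2$. We need no upper bound on $b$.\\

\noindent\textbf{Regression settings.} Let $T,\sigma>0$, $\delta=T/m$ and $t_j=j\delta$. The data are an i.i.d.\ sample $X=(X_1,\dots,X_n)$ from $\mu$ and
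\[
Y_{i,j}=\phi(X_i,t_j)+\sigma\varepsilon_{i,j},\qquad 1\le i\le n,\quad 1\le j\le m,
\]
where the $\varepsilon_{i,j}$ are i.i.d.\ standard Gaussian vectors of $\R^D$, independent of $X$.\\

\noindent\textbf{Goal.} The field is to be estimated on $\operatorname{Env}_f(\mu)=\{\phi(z,t):z\in\operatorname{supp}(\mu),\ 0\le t\le T\}$. The maximal pointwise risk of an estimator $g$ is
\[
\mathcal R(g)=\sup_{\substack{f\in\operatorname{Lip}(L,M)\\ \mu\in\mathcal P(a,b)}}\ \sup_{x\in\operatorname{Env}_f(\mu)}\E\|g(x)-f(x)\| .
\]
The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide positive constants depending only on $L,M,a,b,D,T,\sigma$.

\subsection{Estimator}
Fix positive integers $k_1,k_2,r,k$. Set $I_1=\{1,\dots,\lfloor n/2\rfloor\}$, $I_2=\{\lfloor n/2\rfloor+1,\dots,n\}$ and $J=\{k+1,\dots,m-k-1\}$. Ties are broken by any fixed rule.
\begin{itemize}
\item \textbf{Step 1 (Flow Estimation).} For $(i,j)\in I_2\times J$, let $\hat\phi(X_i,t_j)$ be the mean of the $k_1k_2$ observations $Y_{i',j'}$ such that $X_{i'}$ is among the $k_1$ points of $(X_{i'})_{i'\in I_1}$ nearest to $X_i$, and $t_{j'}$ is among the $k_2$ grid times nearest to $t_j$.
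\item \textbf{Step 2 (Derivative Estimation).} For $k<j\le m-k$, form the weighted difference quotients of \citet{DB13},
\[
V_{i,j}=\sum_{l=1}^k\frac{l^2}{S}\,\frac{Y_{i,j+l}-Y_{i,j-l}}{2l\delta},\qquad S=\sum_{l=1}^kl^2=\frac{k(k+1)(2k+1)}6 .
\]
\item \textbf{Step 3 (Vector Field Reconstruction).} Give each $i\in I_2$ the score $\min_{j\in J}\|\hat\phi(X_i,t_j)-x\|$, and let $j(i)$ attain this minimum. With $I\subset I_2$ the set of the $r$ indices of lowest score, put
\[
\hat f(x)=\frac1r\sum_{i\in I}V_{i,j(i)} .
\]
\end{itemize}
\textbf{Remark 1.} In \citet{Hen25}, the display defining $j(i)$ has the unknown $\phi$ in place of $\hat\phi$, while the analysis there uses $\hat\phi$. Our proof covers both readings: with $\phi$, the left side of \eqref{eq:selected} can only decrease, and $j(i)$ is a function of $X$.

\section{Main Results}\label{sec:main}
Throughout, we write
\[
\eta=\Big(\frac1{nm}\Big)^{\frac1{5+b}},\qquad
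h=\max\bigg(\eta,\Big(\frac{\ln n}{n}\Big)^{\frac1b},\frac1m\bigg),\qquad
h_0=\max\bigg(\eta,\Big(\frac1n\Big)^{\frac1b},\frac1m\bigg).
\]
The first statement is Theorem 1 of \citet{Hen25}.

\begin{thm}\label{thm:upper}
Choose the calibration parameters
\begin{align*}
k_1&\simeq\max\bigg(\frac{(n/\ln n)^{3/(b+3)}}{(m/\ln(nm))^{b/(b+3)}},1\bigg),&
k_2&\simeq\max\bigg(\frac{m^{(b+2)/(b+3)}}{(n/(\ln(n)\ln(nm)))^{1/(b+3)}},1\bigg),\\
r&\simeq\max\bigg(\frac{n^{5/(5+b)}}{m^{b/(5+b)}},1\bigg),&
k&\simeq\max\bigg(\frac{m^{(4+b)/(5+b)}}{n^{1/(5+b)}},1\bigg).
\end{align*}
Then, for $n$ and $m$ sufficiently large, $\mathcal R(\hat f)\lesssim h$.
\end{thm}

The three terms of $h$ come from the noise, the gaps between initial values, and the gaps between observation times. They dominate in what \citet{Hen25} calls the balanced, time-rich and trajectory-rich regimes. None of them can be dropped, by Theorem 2 of the same paper, which we obtain for every sample size.

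\begin{thm}\label{thm:lower}
Let $D\ge2$. For all $n,m\ge1$ and every estimator $g$, we have $\mathcal R(g)\gtrsim h_0$.
\end{thm}

\noindent\textbf{Remark 2.} The proof of Theorem \ref{thm:upper} uses only the variance of the noise and the moment of order $q=(3+b)(5+b)$ of its averages. By the Marcinkiewicz--Zygmund inequality, an average of $N$ independent centered vectors with bounded $q$-th moments has $q$-th moment $O(N^{-q/2})$. The theorem therefore holds for any such noise, sub-Gaussian or not.\\

\noindent\textbf{Remark 3.} Of the two bounds, it is the lower one that gives the minimax rate: Theorem \ref{thm:sharp} in Appendix \ref{app:log} provides an estimator with risk of order $h_0$.

\section{Geometric corollary}\label{sec:geom}
The same proof gives the manifold form of the upper bound \citep[Corollary 1]{Hen25}. Recall that a compact set has reach at least $\tau$ if every point at distance less than $\tau$ from it has a unique nearest point in it.

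\begin{crl}\label{crl:manifold}
Let $d\ge1$ and $\tau,\gamma>0$. In the definition of $\mathcal R$, replace $\mathcal P(a,b)$ by the distributions whose support is a compact $d$-dimensional submanifold without boundary, of reach at least $\tau$, and whose density with respect to its volume measure is at least $\gamma$. Then Theorem \ref{thm:upper} holds with $b=d$, with constants depending on $\tau$ and $\gamma$ instead of $a$.
\end{crl}

\section{Conclusion and perspectives}
The pointwise problem is governed by one length. The upper bound follows because the estimator averages $f$ over arcs of trajectories lying within that length of $x$. The lower bound follows by bending one trajectory over that length. With the logarithm removed, the pointwise minimax rate over $\mathcal P(a,b)$ is $h_0$.

We have not revisited the sup-norm extension or the manifold lower bound of \citet{Hen25}. It would be interesting to find the exact logarithmic factors in sup norm, and to see whether the penalty of Appendix \ref{app:log} can also select $r$ and $k$ when $b$ is unknown.

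\appendix
\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{crl:manifold}}\label{app:upper}
We bound the error, for each realization of the data, by three random quantities, and then take their expectations. Two standard inequalities are used. By Gr\"onwall's lemma and $\|f\|\le M$, for $t,t'\in[0,T]$,
\begin{equation}\label{eq:flow}
\|\phi(z,t)-\phi(z',t')\|\le e^{LT}\|z-z'\|+M|t-t'| .
\end{equation}
By Jensen's inequality, for nonnegative random variables $W_i$ and $q\ge1$,
\begin{equation}\label{eq:max}
\E\max_iW_i\le\Big(\sum_i\E W_i^q\Big)^{1/q}.
\end{equation}
We also need two lemmas, proved in Appendix \ref{app:lemmas}.

\begin{lmm}\label{lmm:slope}
Let $\zeta_{i,j}=\frac{\sigma}{2S\delta}\sum_{|l|\le k}l\,\varepsilon_{i,j+l}$. Then $\E\|\zeta_{i,j}\|^2\lesssim m^2/k^3$ and, for every $x$,
\[
\|V_{i,j}-\zeta_{i,j}-f(x)\|\le\min\big(L\|\phi(X_i,t_j)-x\|+LMk\delta,\ 2M\big).
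\]
\end{lmm}

\begin{lmm}\label{lmm:radius}
Let $\mu\in\mathcal P(a,b)$ and $z\in\operatorname{supp}(\mu)$. Let $\rho$ be the distance from $z$ to the $K$-th nearest of $N$ independent points drawn from $\mu$. Then $\E\rho^{bp}\le\big(\frac{K+p}{aN}\big)^p$ for every integer $p\ge1$.
\end{lmm}

\noindent\textbf{Calibration.} Let $n\ge3$, $\theta=(\ln(n)\ln(nm)/(nm))^{1/(3+b)}$ and $q=(3+b)(5+b)$. Since $\frac1{3+b}-\frac1{5+b}=\frac2q$, we have $\theta\le(nm)^{1/q}\theta\lesssim\eta$. The parameters of the theorem are
\[
k_1\simeq\max(n\theta^b/\ln n,1),\quad k_2\simeq\max(m\theta,1),\quad r\simeq\max(n\eta^b,1),\quad k\simeq\max(m\eta,1).
\]
Each maximum is at most the sum of its entries and at least its first entry. Hence
\begin{equation}\label{eq:calib}
\frac{k+k_2}m\lesssim h,\qquad\frac{r+k_1+\ln n}n\lesssim h^b,\qquad k_1k_2\gtrsim\frac1{\theta^2},\qquad rk^3\gtrsim\frac{m^2}{\eta^2}.
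\end{equation}
As $h\to0$ when $\min(n,m)\to\infty$, the first two bounds also show that $\hat f$ is well defined for large $n$ and $m$.\\

\noindent\textbf{A pathwise bound.} Fix $x=\phi(z,t)$ with $z\in\operatorname{supp}(\mu)$ and $t\in[0,T]$. The three quantities are:
\begin{itemize}
\item $\rho$, the largest of the following distances, of which there are at most $n$: from $z$ to its $r$-th nearest neighbor in $(X_i)_{i\in I_2}$, and from each $X_i$, $i\in I_2$, to its $k_1$-th nearest neighbor in $(X_{i'})_{i'\in I_1}$;
\item $\xi$, the largest norm of the noise averages occurring in Step 1, of which there are at most $nm$;
\item $\zeta=\frac1r\sum_{i\in I}\zeta_{i,j(i)}$.
\end{itemize}
By \eqref{eq:flow}, every $\hat\phi(X_i,t_j)$ lies within $\Delta=e^{LT}\rho+Mk_2\delta+\xi$ of $\phi(X_i,t_j)$. Some $j\in J$ satisfies $|t_j-t|\le(k+1)\delta$. So, by \eqref{eq:flow} again, the $r$ nearest neighbors of $z$ in $(X_i)_{i\in I_2}$ all have score at most $e^{LT}\rho+M(k+1)\delta+\Delta$. The $r$ lowest scores obey the same bound, and therefore
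\begin{equation}\label{eq:selected}
\|\phi(X_i,t_{j(i)})-x\|\le e^{LT}\rho+M(k+1)\delta+2\Delta\qquad\text{for all }i\in I .
\end{equation}
Averaging Lemma \ref{lmm:slope} over $i\in I$ and using \eqref{eq:calib}, we get
\begin{equation}\label{eq:path}
\|\hat f(x)-f(x)\|\lesssim h+\rho+\xi+\|\zeta\| .
\end{equation}

\noindent\textbf{Expectations.} Both halves of the sample have at least $n/3$ points, and each $X_i$, $i\in I_2$, lies in $\operatorname{supp}(\mu)$ almost surely and is independent of the first half. So Lemma \ref{lmm:radius} applies to each distance defining $\rho$. Take $p=\lceil\ln n+1/b\rceil$, so that $bp\ge1$ and $n^{1/p}\le e$. By \eqref{eq:max} with exponent $bp$, and \eqref{eq:calib},
\[
\E\rho\le\Big(n^{1/p}\,\frac{3(r+k_1+p)}{an}\Big)^{1/b}\lesssim h .
\]
Given $X$, each noise average of Step 1 is a standard Gaussian vector times $\sigma/\sqrt{k_1k_2}$. By \eqref{eq:max} with the fixed exponent $q$,
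\[
\E\xi\lesssim\frac{(nm)^{1/q}}{\sqrt{k_1k_2}}\lesssim(nm)^{1/q}\theta\lesssim\eta .
\]
Finally, condition on $X$ and on the noise of the trajectories in $I_1$. This fixes $I$ and the $j(i)$, and leaves the law of the noise in $I_2$ unchanged. The $r$ terms of $\zeta$ come from different trajectories, so they are conditionally independent and centered. Lemma \ref{lmm:slope} and \eqref{eq:calib} give
\[
\E\|\zeta\|^2\lesssim\frac{m^2}{rk^3}\lesssim\eta^2 .
\]
Every term of \eqref{eq:path} thus has expectation $\lesssim h$, uniformly in $f$, $\mu$ and $x$. This proves Theorem \ref{thm:upper}.\qed\\

For Corollary \ref{crl:manifold}, let $R_0=\tau/4$ and let $\omega_d$ be the volume of the unit ball of $\R^d$. By Lemma 5.3 of \citet{NSW08}, a ball of radius $R\le R_0$ centered on the manifold meets it in volume at least $(1-R^2/(4\tau^2))^{d/2}\omega_dR^d$. Its mass is therefore at least $aR^d$, with $a=\gamma\omega_d2^{-d}$. It follows that $W=a\min(\|X_1-z\|,R_0)^d$ satisfies $\mathbb P(W\le u)\ge u$ on $[0,1]$, so the proof of Lemma \ref{lmm:radius} applies to $\min(\rho,R_0)$. By the bound $2M$ of Lemma \ref{lmm:slope}, inequality \eqref{eq:path} also holds with $\min(\rho,R_0)$ in place of $\rho$. The rest is unchanged.\qed

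\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use Le Cam's two-point method \citep[see][Chapter 2]{Tsy09}. Distributions with two atoms were used for lower bounds over standard classes by \citet{CGLM13}. The idea of perturbing a constant field so that trajectories rejoin their unperturbed course is found in \citet{SS24}.\\

\noindent\textbf{The example.} Let $\nu=M/2$ and $c=\min(\nu,L/(1+4/\nu))$. Fix $\kappa>0$ such that
\[
\kappa\le\min(1,T),\qquad a\kappa^b\le\tfrac12,\qquad ac^2\kappa^{5+b}\le4\sigma^2T,
\]
and put $u=\kappa h_0\le\kappa$ and $\alpha=au^b\le\frac12$. Let $e_1,e_2$ be the first two basis vectors, and let $\mu$ give mass $\alpha$ to $0$ and mass $1-\alpha$ to $-ue_2$. A ball of radius $R$ around either atom has mass at least $\alpha\ge aR^b$ if $R\le u$, and mass $1$ if $R>u$. So $\mu\in\mathcal P(a,b)$.

Let $G(s)=s(1-|s|)_+^2$, so that $0\le G\le1$ on $[0,\infty)$. Its derivative $G'(s)=(1-|s|)_+(1-3|s|)$ is $4$-Lipschitz and satisfies $|G'|\le1=G'(0)$. Define
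\[
f_0(y)=\nu e_1,\qquad f_1(y)=\nu e_1+c\,G'\Big(\frac{y_1}{\nu u}\Big)\min\big(u,(u+y_2)_+\big)\,e_2 .
\]
Both fields are bounded by $\nu+c\le M$ and have Lipschitz constant at most $c(1+4/\nu)\le L$. At $x=0$, which belongs to both envelopes, they differ by $cu$. The trajectory from $-ue_2$ is $\nu te_1-ue_2$ for both fields. The trajectories from $0$ are, as differentiation shows,
\[
\nu te_1\quad\text{for }f_0,\qquad\nu te_1+cu^2G(t/u)\,e_2\quad\text{for }f_1 .
\]
Their squared distance on the grid is $Q=c^2u^4\sum_jG(t_j/u)^2$. Only times $t_j<u$ contribute, so $Q\le c^2u^5m/T$, and $Q=0$ if $u\le T/m$.\\

\noindent\textbf{The two laws are close.} Let $p_0,p_1$ be the densities of the data under $f_0,f_1$ with respect to a common measure. Two Gaussian laws with covariance $\sigma^2\mathrm{Id}$ and means at squared distance $Q$ have Hellinger affinity $e^{-Q/(8\sigma^2)}$. Hence
\[
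A:=\int\sqrt{p_0p_1}=\big(1-\alpha+\alpha e^{-Q/(8\sigma^2)}\big)^n\ge1-n\alpha\min\Big(1,\frac Q{8\sigma^2}\Big)\ge\frac12 .
\]
Indeed, $n\alpha Q\le ac^2\kappa^{5+b}/T\le4\sigma^2$ if $h_0=\eta$, while $n\alpha=a\kappa^b\le\frac12$ if $h_0=n^{-1/b}$, and $Q=0$ if $h_0=1/m$. By Cauchy--Schwarz, $A^2\le2\int\min(p_0,p_1)$. So, by the triangle inequality, any estimator $g$ satisfies
\[
2\mathcal R(g)\ge\int\|g(0)-f_0(0)\|\,p_0+\int\|g(0)-f_1(0)\|\,p_1\ge cu\int\min(p_0,p_1)\ge\frac{c\kappa}8\,h_0 .
\]
This proves Theorem \ref{thm:lower}.\qed

\section{Proof of technical lemmas}\label{app:lemmas}
\textbf{Proof of Lemma \ref{lmm:slope}.} The vector $\zeta_{i,j}$ is the noise part of $V_{i,j}$, and $\E\|\zeta_{i,j}\|^2=D\sigma^2/(2S\delta^2)$ with $S\ge k^3/3$. By \eqref{eq:ode}, the remaining part is
\[
V_{i,j}-\zeta_{i,j}=\sum_{l=1}^k\frac{l^2}S\,\frac1{2l\delta}\int_{t_j-l\delta}^{t_j+l\delta}f(\phi(X_i,s))\,ds .
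\]
This is an average of values of $f$ at points within $Mk\delta$ of $\phi(X_i,t_j)$, and $f\in\operatorname{Lip}(L,M)$.\qed\\

\noindent\textbf{Proof of Lemma \ref{lmm:radius}.} By standardness, $W=a\|X_1-z\|^b$ satisfies $\mathbb P(W\le u)\ge u$ for $u\in[0,1]$. Through its quantile function, $N$ independent copies of $W$ can thus be realized with $W_i\le U_i$, where the $U_i$ are independent and uniform on $[0,1]$. The $K$-th smallest $W_i$ has the law of $a\rho^b$. It is at most the $K$-th smallest $U_i$, which has the $\operatorname{Beta}(K,N+1-K)$ law. Therefore
\[
\E(a\rho^b)^p\le\prod_{s=0}^{p-1}\frac{K+s}{N+1+s}\le\Big(\frac{K+p}N\Big)^p,
\]
as claimed.\qed

\section{Extension: removing the logarithm}\label{app:log}
The logarithm in Theorem \ref{thm:upper} comes from bounding all neighbor radii at once. These radii are observed, so we can add them to the score, and then only one of them has to be bounded. Observed radii serve as a proxy for bias in \citet{Kpo11}, for the choice of the number of neighbors. Sample splitting can be dropped too, by the classical independence of the mean and the slope in Gaussian linear regression.

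Let $r=\lceil n\eta^b\rceil\le n$ and $k=\lceil m\eta\rceil$, and take $m$ large enough that $2k+1\le m$. Let $J'=\{k+1,3k+2,5k+3,\dots\}\cap[1,m-k]$, so that the windows $\{j-k,\dots,j+k\}$, $j\in J'$, are disjoint. For $1\le i\le n$, let $N_i\ni i$ index the $r$ points of the whole sample nearest to $X_i$, and let $\rho_i$ be their largest distance to $X_i$. Define
\[
P_{i,j}=\frac1{r(2k+1)}\sum_{i'\in N_i}\sum_{|l|\le k}Y_{i',j+l},\qquad s_{i,j}=\|P_{i,j}-x\|+\rho_i .
\]
Let $(\hat\imath,\hat\jmath)$ minimize $s_{i,j}$ over $1\le i\le n$ and $j\in J'$, and set $\tilde f(x)=\frac1r\sum_{i\in N_{\hat\imath}}V_{i,\hat\jmath}$.

\begin{thm}\label{thm:sharp}
For $n\ge1$ and $m$ sufficiently large, $\mathcal R(\tilde f)\lesssim h_0$. Consequently, if $D\ge2$,
\[
\inf_g\mathcal R(g)\simeq\max\bigg(\Big(\frac1{nm}\Big)^{\frac1{5+b}},\Big(\frac1n\Big)^{\frac1b},\frac1m\bigg).
\]
\end{thm}

Fix $x=\phi(z,t)$ with $z\in\operatorname{supp}(\mu)$ and $t\in[0,T]$. Now let $\rho$ be the distance from $z$ to its $r$-th nearest neighbor in $X$, let $\xi$ be the largest norm of the noise parts of the $P_{i,j}$, and let $\zeta=\frac1r\sum_{i\in N_{\hat\imath}}\zeta_{i,\hat\jmath}$. Note that $k\delta\lesssim h_0$. By \eqref{eq:flow},
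\begin{equation}\label{eq:cell}
\|P_{i,j}-\phi(X_{i'},t_j)\|\le2e^{LT}\rho_i+Mk\delta+\xi\qquad\text{for all }i'\in N_i .
\end{equation}
Let $X_{i_0}$ be the sample point nearest to $z$. The closed ball $B(z,\rho)$ contains $X_{i_0}$ and at least $r$ sample points in all, so $\rho_{i_0}\le2\rho$. Choose $j_0\in J'$ with $|t_{j_0}-t|\le3k\delta$. Then \eqref{eq:flow} and \eqref{eq:cell} give $s_{\hat\imath,\hat\jmath}\le s_{i_0,j_0}\lesssim h_0+\rho+\xi$. This controls both $\|P_{\hat\imath,\hat\jmath}-x\|$ and $\rho_{\hat\imath}$, so \eqref{eq:cell} and Lemma \ref{lmm:slope} yield
\[
\|\tilde f(x)-f(x)\|\lesssim h_0+\rho+\xi+\|\zeta\| .
\]
Lemma \ref{lmm:radius} with $p=\lceil1/b\rceil$ gives $\E\rho\lesssim(r/n)^{1/b}\lesssim h_0$. Since $rk\ge\eta^{-4}$, inequality \eqref{eq:max} with exponent $5+b$ gives $\E\xi\lesssim(nm)^{1/(5+b)}\eta^2=\eta$.

It remains to bound $\zeta$. The pair $(\hat\imath,\hat\jmath)$ depends only on $X$ and on the window sums $\sum_{|l|\le k}\varepsilon_{i,j+l}$, for $i\le n$ and $j\in J'$. These sums and the vectors $\zeta_{i,j}$, $j\in J'$, are jointly Gaussian and independent of $X$. The two families are uncorrelated, because the windows are disjoint and $\sum_{|l|\le k}l=0$, so they are independent. Conditioning on $X$ and the window sums, we obtain $\E\|\zeta\|^2\lesssim m^2/(rk^3)\le\eta^2$. Hence $\mathcal R(\tilde f)\lesssim h_0$, and Theorem \ref{thm:lower} gives the matching lower bound.\qed

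\end{document}
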